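# Minimax limits of auxiliary information learning under a budget of yes/no questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician observes $n$ independent individuals and learns auxiliary information by putting $q$ yes/no questions, adaptively, to other individuals of the same population. We determine how far this can reduce the uniform error over a bounded countable class of functions. The results concern the worst class allowed by each of the two entropy hypotheses in Albertus's study of raking with learned margins. Put $k=1+q/n$. If the uniform covering numbers are $O(\varepsilon^{-\nu_0})$, the minimax risk has order $(n+q)^{-1/2}$ when $\nu_0<2$, and order
$$n^{-1/2}k^{-1/\nu_0}\sqrt{\log(ek)}+n^{-1}\log(en)$$
when $\nu_0>2$. If the bracketing entropy is $O(\varepsilon^{-2r_0})$ with $0<r_0<1$, the order is $n^{-1/2}(\log ek)^{-(1-r_0)/(2r_0)}$, provided $\log k\le n^{r_0/(1+r_0)}$. For $\nu_0>2$, $k$ fixed and $n\to\infty$, raking on data-chosen partitions with geometrically graded source sizes has a limit process of the optimal size. With sources of equal size, the exponent $1/\nu_0$ drops to $1/(\nu_0+2)$ on the worst class.

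*Keywords:* auxiliary information, raking ratio, empirical processes, metric entropy, minimax lower bounds, two-phase sampling.

*MSC Classification:* 62C20, 62G05, 62G20, 62D05, 60F17.

## 1 Introduction

**Description.** Raking reweights a sample so that it matches, in turn, prescribed probabilities on several finite partitions. These probabilities are often estimates, supplied by cheap sources which record only the cell of each of their individuals. Albertus [2] studied this situation for fixed partitions and for classes of functions satisfying a uniform entropy hypothesis (VC) or a bracketing hypothesis (BR). He proved that the raked empirical process has the same Gaussian limit as with exact probabilities, provided every source has size much larger than $n\log n$. In the paragraph "Costing data" of [2], he then asked how a budget should be shared between the sample and the sources.

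**Literature.** Raking is due to Deming and Stephan [9]. Its empirical process theory with exact margins is due to Albertus and Berthet [3]. Liu, Mehta, Pal and Harchaoui [15] gave nonasymptotic bounds for one function and two given margins, possibly misspecified. Budget allocation for a single mean goes back to Neyman [17], and geometric allocation across scales is the principle of multilevel Monte Carlo [12]. Recent work on budgets treats biased sources [13] and aggregated labels [21]. None of these papers optimizes the partitions over a class of functions.

Estimation from a few bits per individual, with no full observations, has a large literature. Our lower bounds build on the information inequalities of Barnes, Han and Özgür [5] and of Acharya, Canonne, Sun and Tyagi [1]. For the supremum norm, the bounds of [1] are tight up to a logarithm; here we need the exact logarithm.

Our upper bounds borrow from differential privacy. They use the factorization mechanism of Edmonds, Nikolov and Ullman [11], with a hemisphere randomizer as in [10]. Factorizations built from packing bounds appear in Muthukrishnan and Nikolov [16]. The closest mixed model is that of Alon, Bassily and Moran [4] and Bassily et al. [6]. There, a public sample selects a net which is then evaluated on centrally private data, and accuracy $\alpha$ on half-lines requires order $1/\alpha$ public observations. To our knowledge, the joint minimax rate in the numbers of full observations and of binary answers was not known under either entropy hypothesis.

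**The value of learned information.** We free every choice that is fixed in [2]: the partitions, their number, the source sizes and the estimator. Only the number $q$ of yes/no questions is limited.

Under (VC) the worst-case answer changes at $\nu_0=2$. Below this value, one answer is worth one full observation, up to a constant. Above it, the two resources are complements. Up to a logarithmic factor, the risk for $q\ge n$ is $n^{-(1/2-1/\nu_0)}q^{-1/\nu_0}$, until it reaches a floor of order $\log(n)/n$ which no number of questions can lower. Under (BR) the worst-case gain is only logarithmic in $q/n$.

We then return to raking, for $\nu_0>2$. When $q/n$ is fixed and $n\to\infty$, raking achieves the optimal gain, but it needs sources of unequal sizes. When $q=n^\beta$ with $\beta>2$, no reweighting of the sample is optimal on the worst class.

**Organization.** Section 2.1 sets up the model, Section 2.2 states the results, and Section 2.3 applies them to the budget problem. The proofs are in Section 3. Appendices A and B contain two standard auxiliary arguments.

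## 2 Results of the paper

### 2.1 Main notation

**Framework.** The sample $X_1,\dots,X_n$ and the further individuals $Y_1,Y_2,\dots$ are independent, with a common unknown law $P$ on a measurable space $\mathcal X$. Let $\mathbb P_n$ be the empirical measure of the sample and $\alpha_n=\sqrt n(\mathbb P_n-P)$. For a probability measure $Q$, write $Q(f)=\int f\,dQ$, $\|f\|_Q=Q(f^2)^{1/2}$ and $d_Q(f,g)=\|f-g\|_Q$. Put $L(x)=\max(1,\log x)$.

**Class of functions.** Throughout, $\mathcal F$ is a countable class of measurable functions with values in $[-1,1]$, and $\|\cdot\|_{\mathcal F}$ is the supremum norm over $\mathcal F$. Covering and bracketing numbers are denoted by $N$ and $N_{[\,]}$. The two hypotheses are those of [2].

**Hypothesis (VC).** *There are $c_0,\nu_0>0$ such that $N(\mathcal F,\varepsilon,d_Q)\le c_0\varepsilon^{-\nu_0}$ for all $\varepsilon\in(0,1]$ and all finitely supported $Q$.*

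**Hypothesis (BR).** *There are $b_0>0$ and $r_0\in(0,1)$ such that $\log N_{[\,]}(\mathcal F,\varepsilon,d_P)\le b_0^2\varepsilon^{-2r_0}$ for all $\varepsilon\in(0,1]$.*

The letters $c,C,C_1,\dots$ denote positive constants depending only on $(c_0,\nu_0)$ or on $(b_0,r_0)$.

**Auxiliary information.** A *question* is a pair $(u,A)$ with $A\subset\mathcal X$ measurable. Its answer is $\mathbf 1_A(Y_u)$. A *procedure* chooses each question, and the moment to stop, as a measurable function of the sample, an independent random seed and the earlier answers. It then outputs $\widehat P\in\ell^\infty(\mathcal F)$. An individual may be questioned several times.

For integers $n\ge1$ and $q\ge0$, define
$$R_{n,q}(\mathcal F)=\inf\ \sup_P\ \mathbb E\|\widehat P-P\|_{\mathcal F},\qquad k=1+q/n .$$
Under (VC), $P$ ranges over all laws. Under (BR), it ranges over the laws for which (BR) holds with the given constants. The infimum is over procedures that ask at most $q$ questions on average, under each such $P$.

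A source of $n_N$ individuals reporting on a partition with $m_N$ cells costs at most $n_N\lceil\log_2m_N\rceil$ questions. The model therefore covers the sources of [2] whenever they are groups of individuals from the population. These groups may overlap each other and the sample.

**Raking designs.** A *design* consists of finite partitions $\mathcal A^{(1)},\dots,\mathcal A^{(N_0)}$ with cells of positive probability, together with integers $\kappa_1,\dots,\kappa_{N_0}\ge1$. Source $N$ is a group of $n_N=\kappa_Nn$ of the $Y_u$. The groups are disjoint unless we say otherwise. Each member of source $N$ is questioned until its cell in $\mathcal A^{(N)}$ is known, which gives frequencies $\mathbb P'_N(A)$. As in [2], set $\widetilde{\mathbb P}^{(0)}_n=\mathbb P_n$ and
$$\widetilde{\mathbb P}^{(N)}_n(f)=\sum_{A\in\mathcal A^{(N)}}\frac{\mathbb P'_N(A)}{\widetilde{\mathbb P}^{(N-1)}_n(A)}\,\widetilde{\mathbb P}^{(N-1)}_n(f\mathbf 1_A),\qquad \widetilde\alpha^{(N)}_n=\sqrt n\,(\widetilde{\mathbb P}^{(N)}_n-P).$$

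**Gaussian processes.** Let $E_N$ be conditional expectation under $P$ given $\mathcal A^{(N)}$. Counting the steps from the end, put $T_0=I$ and $T_t=(I-E_{N_0+1-t})T_{t-1}$. For a fixed design, $\widetilde\alpha^{(N_0)}_n$ converges weakly in $\ell^\infty(\mathcal F)$ to
$$\widetilde{\mathbb G}(f)=\mathbb G(T_{N_0}f)+\sum_{t=1}^{N_0}\kappa_{N_0+1-t}^{-1/2}\,\mathbb G'_t(T_{t-1}f-T_tf),\tag{2.1}$$
where $\mathbb G,\mathbb G'_1,\mathbb G'_2,\dots$ are independent $P$-Brownian bridges (Appendix B). The first term is the limit found in [2, 3]. The sum is the noise of the sources.

**Extremal classes.** On $\{-1,1\}^{\mathbb N^*}\times[0,1]$, with coordinates $\xi_1,\xi_2,\dots$ and $y$, let
$$\mathcal H=\{i^{-1/\nu_0}\xi_i:i\ge1\},\qquad \mathcal K=\{L(i)^{-1/(2r_0)}\xi_i:i\ge1\},\qquad \mathcal I=\{\mathbf 1_{\{y\le t\}}:t\in\mathbb Q\}.$$
Let $P_*$ be the uniform product law on this space.

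At most $\varepsilon^{-\nu_0}$ elements of $\mathcal H$ exceed $\varepsilon$ in absolute value, and $N(\mathcal I,\varepsilon,d_Q)\le1+\varepsilon^{-2}$. So $\mathcal H$ satisfies (VC) with $c_0=4$, and so does $\mathcal H\cup\mathcal I$ when $\nu_0\ge2$. At most $\exp(9\varepsilon^{-2r_0})$ elements of $\mathcal K$ lie outside the bracket $[-\varepsilon/3,\varepsilon/3]$. So $\mathcal K$ satisfies (BR) with $b_0=4$, for every $P$.

### 2.2 Main results

Define
$$\rho_{n,q}=\begin{cases}\dfrac1{\sqrt{n+q}}&\text{if }\nu_0<2,\\[3mm] \dfrac{\sqrt{L(k)}}{\sqrt n\;k^{1/\nu_0}}+\dfrac{L(n)}n&\text{if }\nu_0\ge2.\end{cases}$$

**Theorem 2.1.** *Let $\nu_0\neq2$. If $\mathcal F$ satisfies (VC), then $R_{n,q}(\mathcal F)\le C\rho_{n,q}$ for all $n\ge1$ and $q\ge0$. Conversely, $R_{n,q}(\mathcal F)\ge c\rho_{n,q}$ for all $n$ and $q$, with $\mathcal F=\mathcal H$ if $\nu_0<2$ and $\mathcal F=\mathcal H\cup\mathcal I$ if $\nu_0>2$.*

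For $\nu_0=2$, the proof gives the lower bound $c\rho_{n,q}$ and the upper bound $CL(k)\rho_{n,q}$. We do not close this gap.

**Theorem 2.2.** *Let $\gamma_0=(1-r_0)/(2r_0)$ and assume $L(k)\le n^{r_0/(1+r_0)}$. Under (BR),*
$$R_{n,q}(\mathcal F)\le\frac{C}{\sqrt n\,L(k)^{\gamma_0}},\qquad\text{while}\qquad R_{n,q}(\mathcal K)\ge\frac{c}{\sqrt n\,L(k)^{\gamma_0}}.$$

The procedures behind these upper bounds ask at most one question per individual, and they fix all questions before receiving any answer. For the worst class, follow-up questions and finer partitions therefore improve only the constants.

When $k$ is fixed, $\nu_0>2$ and $n\to\infty$, Theorem 2.1 shows that the best factor by which one can be sure to multiply the rate $n^{-1/2}$ has order $k^{-1/\nu_0}\sqrt{L(k)}$. Raking reaches this order in the limit, without knowing $P$.

**Theorem 2.3.** *Assume (VC) with $\nu_0>2$, and fix $k\ge1$. There are an integer $n_0=n_0(k,c_0,\nu_0)$ and a rule choosing a design from $X_1,\dots,X_{2n_0}$ such that, for every $P$:*

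1. *the sources answer at most $(k-1)n$ questions on average;*
2. *given $X_1,\dots,X_{2n_0}$, the raked process converges weakly to (2.1) as $n\to\infty$;*
3. *averaging over the design as well, $\ \mathbb E\|\widetilde{\mathbb G}\|_{\mathcal F}\le Ck^{-1/\nu_0}\sqrt{L(k)}$.*

This design starts with sources of size $n$ and ends with its largest sources. The budget analysis of [2] takes all sources of the same size. The next result shows that this simplification changes the exponent.

**Proposition 1.** *Let $\nu_0>2$. Consider designs with $\kappa_1=\dots=\kappa_{N_0}$ that use at most $(k-1)n$ questions on average. They may be chosen from a pilot sample of fixed size, and their groups may be disjoint or all identical. Under $P_*$, the limit process of every such design satisfies*
$$\mathbb E\|\widetilde{\mathbb G}\|_{\mathcal H}\ge c\,k^{-1/(\nu_0+2)}.$$
*Under (VC), some such design satisfies $\mathbb E\|\widetilde{\mathbb G}\|_{\mathcal F}\le Ck^{-1/(\nu_0+2)}\sqrt{L(k)}$ for every $P$.*

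The last result limits every method that reweights the sample, even with exact auxiliary information.

**Proposition 2.** *Under $P_*$, with probability at least $1-2e^{-n}$, all real weights with $w_1+\dots+w_n=1$ satisfy*
$$\Big\|\sum_{j=1}^nw_j\delta_{X_j}-P_*\Big\|_{\mathcal H}\ge c\,n^{-1/2-1/\nu_0}.$$

If $\nu_0>2$ and $q=n^\beta$ with $\beta>2$, this bound exceeds $\rho_{n,q}$ by a power of $n$.

### 2.3 Statistical applications

**Sharing a budget.** Suppose a full observation costs $p_X$, a question costs $p_Y\le p_X$, and the budget is $B\ge2p_X$. Put $m=B/p_X$ and $\lambda=p_X/p_Y$. Every affordable pair has $n\le m$ and $q\le\lambda m$, and the pair $(\lfloor m/2\rfloor,\lfloor\lambda m/2\rfloor)$ is affordable. Since $R_{n,q}$ is nonincreasing in both indices, Theorem 2.1 gives, for $\nu_0>2$,
$$\min_{p_Xn+p_Yq\le B}R_{n,q}(\mathcal H\cup\mathcal I)\asymp\frac{\sqrt{L(\lambda)}}{\sqrt m\;\lambda^{1/\nu_0}}+\frac{L(m)}m .$$
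The upper bound holds for every class satisfying (VC), and it is reached by splitting the budget in half. For $\nu_0<2$, the worst-case order is $(\lambda m)^{-1/2}$. Under (BR), it is $m^{-1/2}L(\lambda)^{-\gamma_0}$ once $m$ is large enough in terms of $\lambda$.

The default rule of [2] takes $n$ of order $\sqrt B$. Its aim is an accurate Gaussian approximation, which is a different goal from accurate estimation. With that choice, at fixed prices and for $\nu_0>2$, no estimator has worst-case risk on $\mathcal H$ of smaller order than $B^{-1/4-1/(2\nu_0)}$. The even split gives order $B^{-1/2}$.

**Distribution functions.** A particular class may gain more than the worst one. The floor, however, already appears for distribution functions on $[0,1]$. The proof gives $R_{n,q}(\mathcal I)\ge L(n)/(20n)$ for every $q$.

## 3 Proof

We first collect the tools used in several places.

If $\xi_1,\dots,\xi_M$ are independent under $P$ and $P(A)>0$, then
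$$\sum_{i=1}^M\big(P(\xi_i\mid A)-P(\xi_i)\big)^2\le2\log\frac1{P(A)}.\tag{3.1}$$
This is the classical level-one inequality. To see it, let $v$ be the vector of differences. Jensen's inequality and Hoeffding's lemma give $P(A)e^{|v|^2}\le P(e^{\langle v,\xi-P(\xi)\rangle})\le e^{|v|^2/2}$.

We also use Shannon's bound. A random binary word taken from a prefix-free set has entropy, in nats, at most $\log 2$ times its mean length.

For $\varepsilon\in(0,1]$, let $\omega(\varepsilon)=\mathbb E\sup\{|\alpha_n(f-g)|:f,g\in\mathcal F,\ d_P(f,g)\le8\varepsilon\}$. The local maximal inequalities [8, Corollary 5.1] and [19, Lemma 3.4.2] give, under (VC) and (BR) respectively,
$$\omega(\varepsilon)\le C\Big(\varepsilon\sqrt{L(1/\varepsilon)}+\frac{L(1/\varepsilon)}{\sqrt n}\Big),\qquad \omega(\varepsilon)\le C\varepsilon^{1-r_0}\Big(1+\frac{\varepsilon^{-1-r_0}}{\sqrt n}\Big).\tag{3.2}$$
Taking $\varepsilon=1$ shows that $\mathbb P_n$ has risk at most $C/\sqrt n$.

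A set is *$\varepsilon$-separated* if its points are at mutual distances greater than $\varepsilon$. Let $\mathcal F_\varepsilon\subset\mathcal F$ be the maximal $\varepsilon$-separated set for $d_{\mathbb P_n}$ obtained greedily along an enumeration of $\mathcal F$. It is finite. For $f\in\mathcal F$, let $\pi f$ be its first element within $d_{\mathbb P_n}$-distance $\varepsilon$ of $f$. Under (VC) we always have $|\mathcal F_\varepsilon|\le C\varepsilon^{-\nu_0}$. The following lemma is proved in Appendix A.

**Lemma 1.** *There is $C_1\ge1$ with the following property. Assume either (VC) and $C_1\sqrt{L(n)/n}\le\varepsilon\le1$, or (BR) and $C_1n^{-1/(2+2r_0)}\le\varepsilon\le1$. Then, with probability at least $1-C/n$, we have $d_P(f,\pi f)\le8\varepsilon$ for all $f\in\mathcal F$. Under (BR), on the same event, $\log|\mathcal F_\varepsilon|\le C\varepsilon^{-2r_0}$.*

In these ranges of $\varepsilon$, the second term of each bound in (3.2) is at most the first.

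### 3.1 Proof of the lower bounds of Theorems 2.1 and 2.2

Step 1 bounds the information carried by the answers, and Step 2 turns this into a risk bound. Step 3 gives the floor and Step 4 concludes.

**Step 1.** Fix $M\ge1$ and $0<\delta\le1/5$. For $\theta\in\{-1,1\}^M$, let $P_\theta$ have density $\prod_{i\le M}(1+\delta\theta_i\xi_i)$ with respect to $P_*$. Let $\theta^i$ be $\theta$ with its $i$-th sign reversed.

Fix a procedure. Let $W$ consist of the sample and the seed, let $Z$ be the word of answers, and let $\mathbf P_\theta$ be the law of $(W,Z)$. Writing $\mathrm{KL}$ for the Kullback–Leibler divergence, we claim that
$$\frac1M\sum_{i=1}^M\mathrm{KL}(\mathbf P_\theta,\mathbf P_{\theta^i})\le5n\delta^2+\frac{7q\delta^2}M.\tag{3.3}$$

We have $dP_{\theta^i}/dP_\theta=1+e_i$, where
$$e_i=-\frac{2\delta\theta_i}{1-\delta^2}(\xi_i-\delta\theta_i),\qquad |e_i|\le\frac12,\qquad P_\theta(e_i)=0,\qquad P_\theta(e_i^2)\le5\delta^2.$$
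Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, the variable $W$ contributes at most $5n\delta^2$ to each divergence.

Given $W$, the procedure is a decision tree. For a leaf $z$, the event $\{Z=z\}$ has the form $\bigcap_u\{Y_u\in A_u\}$, with $A_u=\mathcal X$ for the individuals who were not questioned. Its conditional probability is therefore $p_\theta(z\mid W)=\prod_uP_\theta(A_u)$.

Put $e_{i,u}=\mathbb E_\theta[e_i(Y_u)\mid W,Z]=P_\theta(e_i\mid A_u)$. By the chain rule, the rest of the $i$-th divergence is
$$-\mathbb E_\theta\sum_u\log(1+e_{i,u})\le\mathbb E_\theta\sum_ue_{i,u}^2 .$$
The linear terms vanish because each $e_{i,u}$ is centered and $\sum_u|e_{i,u}|$ is at most the length of $Z$, which is integrable.

By (3.1),
$$\sum_i\sum_ue_{i,u}^2\le\frac{8\delta^2}{(1-\delta^2)^2}\log\frac1{p_\theta(Z\mid W)}.$$
Given $W$, the leaves form a prefix-free set. So the last logarithm has mean at most $q\log2$, and (3.3) follows.

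**Step 2.** Let $\mathcal F=\{w_i\xi_i:i\ge1\}$ with $w_1\ge w_2\ge\dots>0$. Take
$$M=\lceil16k\rceil,\qquad\delta^2=\frac{\min(\log M,n)}{48n}.$$
The right side of (3.3) is then at most $12n\delta^2\le\frac14\log M$. Let $\widehat\theta_i$ be the sign of $\widehat P(w_i\xi_i)$. If $\|\widehat P-P_\theta\|_{\mathcal F}<\delta w_M$, then $\widehat\theta=\theta$.

Draw $\theta$ and an index $i\le M$ uniformly and independently. Let $\mu$ be the law of $(\theta,i,W,Z)$ when the data follow $\mathbf P_\theta$, and let $\mu'$ be its law when they follow $\mathbf P_{\theta^i}$. Then $\mathrm{KL}(\mu,\mu')\le\frac14\log M$.

Under $\mu'$, the index $i$ is independent of $(\theta^i,W,Z)$. Given this triple, at most one value of $i$ makes $\theta$ equal to $\widehat\theta$. Hence $\mu'(\widehat\theta=\theta)\le1/M$. The data processing inequality gives
$$\mu(\widehat\theta=\theta)\log M-\log2\le\tfrac14\log M .$$
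As $M\ge16$, we get $\mu(\widehat\theta=\theta)\le1/2$. Therefore
$$R_{n,q}(\mathcal F)\ge\frac{w_M}2\sqrt{\frac{\min(\log M,n)}{48n}}.\tag{3.4}$$

**Step 3.** Let $K=\lceil4n/L(n)\rceil$, and let $V_1,\dots,V_K$ be independent and uniform on $[0,1]$. Under $P_V$, the coordinates $\xi_i$ all equal $1$, and $y$ has law $K^{-1}\sum_j\delta_{V_j}$. Generate the sample by drawing $n$ independent uniform indices in $\{1,\dots,K\}$.

The number of indices never drawn has mean $K(1-1/K)^n\ge Ke^{-L(n)/2}\ge2$. Its variance is at most its mean, because $(1-2/K)^n\le(1-1/K)^{2n}$. By Chebyshev's inequality, some index is missing with probability at least $1/2$.

On this event, let $j$ be the first missing index. Condition on the indices drawn, the seed and $(V_l)_{l\ne j}$. The sample is now fixed, so $\widehat P$ takes countably many values, one for each finite word of answers.

Two different values of $V_j$ give laws $P_V$ at distance $1/K$ in $\|\cdot\|_{\mathcal I}$. So each possible output is at distance less than $1/(2K)$ from $P_V$ for at most one value of $V_j$. Since $V_j$ is still uniform, $\|\widehat P-P_V\|_{\mathcal I}\ge1/(2K)$ almost surely. Thus
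$$R_{n,q}(\mathcal I)\ge\frac1{4K}\ge\frac{L(n)}{20n}.\tag{3.5}$$

**Step 4.** If $L(k)\le n$, then $\min(\log M,n)\ge L(k)$. In that case (3.4) gives
$$R_{n,q}(\mathcal K)\ge c\,n^{-1/2}L(k)^{1/2-1/(2r_0)},\qquad R_{n,q}(\mathcal H)\ge c\,k^{-1/\nu_0}\sqrt{L(k)/n}.$$
The first bound is that of Theorem 2.2. The second, together with (3.5), is that of Theorem 2.1 for $\nu_0\ge2$. If $L(k)>n$, then $k^{-1/\nu_0}\sqrt{L(k)/n}\le C/n$, and (3.5) suffices.

For $\nu_0<2$, apply (3.3) with $M=1$ and $\delta=1/(5\sqrt{n+q})$. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. The two values of $P(\xi_1)$ differ by $2\delta$. Hence $R_{n,q}(\mathcal H)\ge\delta/4$. ∎

### 3.2 Proof of the upper bounds of Theorems 2.1 and 2.2

Estimating one function of small variance from one-bit answers can cost an extra logarithm [14]. We avoid this by letting each question serve a whole net at once. Steps 1 and 2 build the questions. Step 3 treats $\nu_0\ge2$ and (BR), and Step 4 treats $\nu_0<2$.

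**Step 1.** Let $\gamma>0$. Call bounded measurable functions $h_1,\dots,h_M$ *$\gamma$-factorable* if the following holds for every finitely supported $Q$. There are vectors $a_i$ in the unit ball of some $\mathbb R^d$ and a map $\psi$ such that
$$h_i(x)=\langle a_i,\psi(x)\rangle\ \text{ on the support of }Q,\qquad Q(|\psi|^2)\le\gamma^2 .$$
We claim that one question to each of $q\ge1$ individuals then gives estimates $\widehat h_i$ such that, for every $P$,
$$\mathbb E\max_i|\widehat h_i-P(h_i)|\le C\gamma\sqrt{L(M)/q}.\tag{3.6}$$

Discretizing the range of $(h_1,\dots,h_M)$ gives a finite set $S\subset\mathcal X$ and a measurable map $\tau:\mathcal X\to S$ with $|h_i-h_i\circ\tau|\le\gamma/\sqrt q$ for all $i$.

Let $\mathcal V\subset\mathbb R^S$ be the set of functions $|\psi|^2$ arising from factorizations on $S$ with $|a_i|\le1$. It is convex, since two factorizations combine into
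$$(\sqrt t\,a_i,\sqrt{1-t}\,a_i')\quad\text{and}\quad(\sqrt t\,\psi,\sqrt{1-t}\,\psi').$$
Suppose $\mathcal V$ misses the open convex set $\{v:\max_Sv<2\gamma^2\}$. Separation then gives a probability $Q$ on $S$ with $Q(v)\ge2\gamma^2$ for all $v\in\mathcal V$. Mix $Q$ with the uniform law on $S$, with weights $2/3$ and $1/3$. The mixture has support $S$ and gives every $v\in\mathcal V$ a mean of at least $4\gamma^2/3$. This contradicts factorability.

So some factorization has $|\psi|^2<2\gamma^2$ on $S$. Adding one coordinate to $\psi$, and a zero to each $a_i$, makes $|\psi|^2=2\gamma^2$ on $S$.

Let $G_1,\dots,G_q$ be independent standard Gaussian vectors. Ask individual $u$ for the sign $s_u$ of $\langle G_u,\psi(\tau Y_u)\rangle$, and set
$$\widehat h_i=\frac{\gamma\sqrt\pi}q\sum_{u=1}^qs_u\langle a_i,G_u\rangle .$$
Since $\mathbb E[s_uG_u\mid Y_u]=\psi(\tau Y_u)/(\gamma\sqrt\pi)$, we have $\mathbb E\widehat h_i=P(h_i\circ\tau)$. After multiplication by independent random signs, the vectors $s_uG_u$ become independent standard Gaussian vectors. Symmetrization therefore gives
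$$\mathbb E\max_i|\widehat h_i-\mathbb E\widehat h_i|\le2\gamma\sqrt{2\pi\log(2M)/q},$$
which proves (3.6).

**Step 2.** Assume (VC). Let $h_1,\dots,h_M$ be differences of two elements of $\mathcal F\cup\{0\}$, with $|h_i|\le\eta\le2$. We claim that they are $\gamma$-factorable with
$$\gamma=\begin{cases}CM^{1/2-1/\nu_0}&\text{if }\nu_0>2,\\ CL(M)&\text{if }\nu_0=2,\\ C\eta^{1-\nu_0/2}&\text{if }\nu_0<2.\end{cases}\tag{3.7}$$

Fix $Q$, and let $J$ be the largest integer with $2^{J\nu_0}\le M$. For $0\le j\le J$, let $H_j\subset L^2(Q)$ be spanned by the centers of minimal coverings of $\mathcal F$ at radii $1,2^{-1},\dots,2^{-j}$. Put $H_{-1}=\{0\}$ and $H_{J+1}=H_J+\mathrm{span}(h_1,\dots,h_M)$. For $0\le j\le J+1$,
$$\dim H_j\le C2^{j\nu_0},\qquad \mathrm{dist}(h_i,H_{j-1})\le\eta_j:=\min(\eta,2^{2-j}).$$

Let $\varphi_j$ list an orthonormal basis of $H_j\ominus H_{j-1}$. Then $h_i=\sum_j\langle c_{ij},\varphi_j\rangle$ with $|c_{ij}|\le\eta_j$. Put $t_j=2^{j\nu_0/2}\eta_j$ and $t=\sum_{j=0}^{J+1}t_j$, and take
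$$a_i=\big(\sqrt{t_j/t}\;c_{ij}/\eta_j\big)_j,\qquad\psi=\big(\sqrt{t/t_j}\;\eta_j\varphi_j\big)_j .$$
This is a factorization with $|a_i|\le1$ and $Q(|\psi|^2)\le Ct^2$. Summing the series defining $t$ gives (3.7).

**Step 3.** Let $\varepsilon$ be as in Lemma 1. Conditionally on the sample, apply Step 1 to the net $\mathcal F_\varepsilon$ and define
$$\widehat P(f)=\mathbb P_n(f-\pi f)+\widehat{\pi f},$$
truncated to $[-1,1]$. There are only countably many possible nets, so all choices are measurable.

Suppose that, on the event of Lemma 1, the net has at most $M$ elements and is $\gamma$-factorable. Then
$$\mathbb E\|\widehat P-P\|_{\mathcal F}\le\frac{\omega(\varepsilon)}{\sqrt n}+C\gamma\sqrt{\frac{L(M)}q}+\frac Cn.\tag{3.8}$$

*The case (VC) with $\nu_0\ge2$.* If $q\le n$, or if $n$ is bounded by a constant, $\mathbb P_n$ already has the required risk. Otherwise take
$$\varepsilon=\max\big(k^{-1/\nu_0},\,C_1\sqrt{L(n)/n}\big),$$
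so that $M=Ck$ is admissible. By (3.2), the first and third terms of (3.8) are at most $C\rho_{n,q}$. Since $q\ge nk/2$, (3.7) bounds the second term by $Ck^{-1/\nu_0}\sqrt{L(k)/n}$ when $\nu_0>2$. When $\nu_0=2$, there is an extra factor $L(k)$.

*The case (BR).* If $k$ is bounded by a constant, use $\mathbb P_n$. Otherwise take $\varepsilon=C_2L(k)^{-1/(2r_0)}$, with $C_2\ge C_1$ so large that $M=\sqrt k$ is admissible. Lemma 1 applies because $L(k)\le n^{r_0/(1+r_0)}$.

Taking the $a_i$ to be the canonical basis shows that the net is $k^{1/4}$-factorable. The three terms of (3.8) are then at most $C/\sqrt n$ times
$$L(k)^{-\gamma_0},\qquad k^{-1/4}\sqrt{L(k)},\qquad n^{-1/2},$$
respectively. Each of these is at most $CL(k)^{-\gamma_0}$.

**Step 4.** Assume (VC) with $\nu_0<2$. We first show that, for $\eta\le1$, any set $\{f_1,\dots,f_M\}\subset\mathcal F$ that is $\eta$-separated in the supremum norm on $\mathcal X$ satisfies
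$$M\le C\eta^{-2\nu_0/(2-\nu_0)}.\tag{3.9}$$
The argument combines the reweighting idea of Chazelle and Welzl [7] with the dimension count behind Foster's theorem on effective resistances.

We may assume $M\ge2c_0$. Put $\varepsilon=(2c_0/M)^{1/\nu_0}$. Let $S$ be a finite set containing, for each pair $i<j$, a point where $|f_i-f_j|>\eta$.

For every probability $Q$ on $S$, (VC) and the pigeonhole principle give a pair with $d_Q(f_i,f_j)\le2\varepsilon$. By von Neumann's minimax theorem, there is a probability $p$ on pairs such that
$$\sum_{i<j}p_{ij}\big(f_i(x)-f_j(x)\big)^2\le4\varepsilon^2\qquad\text{for all }x\in S.$$

The functions $(i,j)\mapsto v_i-v_j$, for $v\in\mathbb R^M$, form a subspace of $L^2(p)$ of dimension at most $M$. The squares of the elements of an orthonormal basis of this subspace therefore sum to at most $M$ at some pair $(i_0,j_0)$ in the support of $p$. By the Cauchy–Schwarz inequality,
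$$(v_{i_0}-v_{j_0})^2\le M\sum_{i<j}p_{ij}(v_i-v_j)^2\qquad\text{for all }v\in\mathbb R^M .$$
Take $v_i=f_i(x)$, with $x\in S$ separating this pair. We get $\eta^2\le4M\varepsilon^2$, which is (3.9).

If $q\le n$, or if $q$ is bounded by a constant, use $\mathbb P_n$. Otherwise let $J=\lceil\log_2\sqrt q\rceil$. For $0\le j\le J$, let $\mathcal N_j\subset\mathcal F$ be a maximal $2^{-j}$-separated set in the supremum norm, and put $\mathcal N_{-1}=\{0\}$. Give each element of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $2^{1-j}$.

Estimate the means of the differences between the elements of $\mathcal N_j$ and their parents by Step 1, using $\lfloor q/(2(j+1)^2)\rfloor$ individuals. This takes at most $q$ individuals in total. Estimate $P(f)$ by summing these estimates along the chain of ancestors of an element of $\mathcal N_J$ nearest to $f$. By (3.6), (3.7) and (3.9), the risk is at most
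$$2^{-J}+\frac C{\sqrt q}\sum_{j\ge0}2^{-j(1-\nu_0/2)}(j+1)^{3/2}\le\frac C{\sqrt q}.\qquad∎$$

### 3.3 Proof of Theorem 2.3

By (2.1) and Pythagoras' theorem,
$$\mathrm{Var}\,\widetilde{\mathbb G}(f)\le\|T_{N_0}f\|_P^2+\sum_{t=1}^{N_0}\frac{\|T_{t-1}f\|_P^2-\|T_tf\|_P^2}{\kappa_{N_0+1-t}}\le\|f\|_P^2.\tag{3.10}$$
The first inequality is an equality when $P(f)=0$.

Fix an integer $J\ge1$ and put $\varepsilon=2^{-J}$. Step 1 builds partitions for the pilot measure, Step 2 transfers their properties to $P$, and Step 3 sets the source sizes.

**Step 1.** Compute the net $\mathcal F_\varepsilon$ from $X_1,\dots,X_{n_0}$. Choose a finite set $S\subset\mathcal X$ and a measurable map $\tau:\mathcal X\to S$ with $|g-g\circ\tau|\le\varepsilon$ for all $g\in\mathcal F_\varepsilon$. We can take $|S|<K$, where $K$ depends only on $J,c_0,\nu_0$. Let $Q$ be the empirical measure of $\tau(X_{n_0+1}),\dots,\tau(X_{2n_0})$.

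To a function $h$ on $S$ with $s=\|h\|_Q>0$, we attach a partition of $S$. Classify the support points of $Q$ by the sign of $h$ and the value of $\lfloor2|h|/s\rfloor$, counting zero as positive. Treat every other point of $S$ like one fixed support point. If $s=0$, use the trivial partition.

On the support points of a cell, $h$ stays in an interval of length $s/2$. So subtracting from $h$ its $Q$-conditional expectation leaves a function of norm at most $s/4$.

To find the cell of an individual, ask for the sign, then run through the nonempty cells of that sign in increasing order of $|h|$. This never takes more than $K$ questions. On the support of $Q$ it takes at most $2+2|h|/s$ questions, hence at most $4$ on average under $Q$.

We now build partitions $\mathcal B_1,\mathcal B_2,\dots$ of $S$ in blocks $j=1,\dots,J$. Write $T^Q_0=I$ and $T^Q_t=(I-Q(\cdot\mid\mathcal B_t))T^Q_{t-1}$. In block $j$, run through a maximal $2^{-j}$-separated subset of $\mathcal F_\varepsilon$ for $d_Q$. It has at most $C2^{j\nu_0}$ elements. For each such element $g$, append the partition attached to its current residual $T^Q_tg$.

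Let $t_j$ be the index at which block $j$ ends, with $t_0=0$. Then
$$\max_{g\in\mathcal F_\varepsilon}\|T^Q_{t_j}g\|_Q\le2^{1-j},\qquad0\le j\le J.\tag{3.11}$$
This is clear for $j=0$. Suppose it holds for $j-1$. Every step is a contraction of $L^2(Q)$, so each element treated in block $j$ ends the block with a residual of norm at most $2^{2-j}/4=2^{-j}$. Every other element of $\mathcal F_\varepsilon$ is within $2^{-j}$ of one of these. This proves (3.11).

**Step 2.** Put $N_0=t_J$ and $\mathcal A^{(N)}=\tau^{-1}(\mathcal B_{N_0+1-N})$. Thus we rake in the reverse order of construction. Every cell contains one of $X_{n_0+1},\dots,X_{2n_0}$, which are independent of $\tau$. So almost surely every cell has positive probability.

Let $P'=P\circ\tau^{-1}$ and $\Delta=\sum_{x\in S}|P'(\{x\})-Q(\{x\})|$. Then $\mathbb E\Delta\le\sqrt{K/n_0}$. For functions $h,h'$ on $S$,
$$P'\big(|P'(h\mid\mathcal B_t)-Q(h'\mid\mathcal B_t)|\big)\le P'(|h-h'|)+2\Delta\max_S|h'|.$$
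Residuals after $t$ steps are bounded by $2^t$. By induction, $P'(|T^{P'}_tg-T^Q_tg|)\le t2^t\Delta$ for $g\in\mathcal F_\varepsilon$. Hence
$$\big|\,\|T^{P'}_tg\|_{P'}^2-\|T^Q_tg\|_Q^2\,\big|\le(2t+1)4^t\Delta .$$

Recall that $N_0\le C2^{J\nu_0}$. By Lemma 1 and Markov's inequality, we can choose $n_0$, depending only on $J,c_0,\nu_0$, so that the following three properties hold on an event $\Omega_0$ of probability at least $1-\varepsilon/K$:

- $\mathcal F_\varepsilon$ is an $8\varepsilon$-net of $\mathcal F$ for $d_P$;
- $(2N_0+1)4^{N_0}\Delta\le\varepsilon^2$;
- $K\Delta\le1$.

Now $T_t(g\circ\tau)=(T^{P'}_tg)\circ\tau$, and $T_t$ is a contraction of $L^2(P)$. So (3.11) gives, on $\Omega_0$,
$$\sup_{f\in\mathcal F}\|T_{t_j}f\|_P\le2^{1-j}+10\varepsilon\le12\cdot2^{-j},\qquad0\le j\le J.\tag{3.12}$$
On $\Omega_0$, each source individual answers at most $5$ questions on average. Off $\Omega_0$, each answers at most $K$.

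**Step 3.** Let $a=1+\nu_0/2$, so that $2<a<\nu_0$. Give every source of block $j$ the ratio $\kappa=\lceil2^{a(J-j)}\rceil$. Since $a<\nu_0$, the mean number of questions is at most
$$Cn\sum_{j=1}^J2^{j\nu_0+a(J-j)}\le C_3\,2^{J\nu_0}n .$$
Since $a>2$, (3.10) and (3.12) give, on $\Omega_0$,
$$\sup_{f\in\mathcal F}\mathrm{Var}\,\widetilde{\mathbb G}(f)\le C4^{-J}+C\sum_{j=1}^J4^{-j}2^{-a(J-j)}\le C\varepsilon^2 .$$

Applied to $f-g$, (3.10) shows that the canonical metric of $\widetilde{\mathbb G}$ is at most $d_P$, for every design. Moreover $N(\mathcal F,u,d_P)\le Cu^{-\nu_0}$ for $u\le1$. Indeed, by the law of large numbers, a finite set that is $u$-separated for $d_P$ is also $u$-separated for some empirical measure.

Dudley's entropy bound now shows that the conditional mean of $\|\widetilde{\mathbb G}\|_{\mathcal F}$ is at most $C\varepsilon\sqrt J$ on $\Omega_0$, and at most $C$ elsewhere. Since the complement of $\Omega_0$ has probability at most $\varepsilon$,
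$$\mathbb E\|\widetilde{\mathbb G}\|_{\mathcal F}\le C2^{-J}\sqrt J.$$

Take the largest $J\ge1$ with $C_32^{J\nu_0}\le k-1$. If there is none, $k$ is bounded and the empty design suffices. Finally, fixing $2n_0$ observations changes $\alpha_n$ by $O(n^{-1/2})$, so Appendix B gives the conditional weak convergence. ∎

### 3.4 Proof of Proposition 1

For the upper bound, repeat Section 3.3 with all ratios equal to $4^J$. The variance bound $C4^{-J}$ still follows from (3.10) and (3.12). The mean number of questions becomes at most $C2^{J(\nu_0+2)}n$. Choosing the largest affordable $J$ gives the claim.

For the lower bound, Markov's inequality shows that, with probability at least $1/2$, the chosen design costs at most $2kn$ questions on average. Fix such a design, with common ratio $\kappa$. Let $\mathcal C$ be the common refinement of its partitions, and let $H(\mathcal C)$ be the entropy of $\mathcal C$ under $P_*$. Shannon's bound gives $H(\mathcal C)\le2k/\kappa$. For disjoint groups this also uses subadditivity of entropy.

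Write $T=T_{N_0}$. For disjoint groups, (3.10) gives
$$\mathrm{Var}\,\widetilde{\mathbb G}(\xi_i)=\|T\xi_i\|_{P_*}^2+\big(1-\|T\xi_i\|_{P_*}^2\big)/\kappa .$$
For identical groups, the bridges $\mathbb G'_t$ in (2.1) coincide, and the variance is $\|T\xi_i\|_{P_*}^2+\|\xi_i-T\xi_i\|_{P_*}^2/\kappa$. In both cases it is at least $\max\big(\|T\xi_i\|_{P_*}^2,\,1/(2\kappa)\big)$.

The function $\xi_i-T\xi_i$ is $\mathcal C$-measurable, so $\|T\xi_i\|_{P_*}^2\ge1-\|P_*(\xi_i\mid\mathcal C)\|_{P_*}^2$. Averaging (3.1) over the cells of $\mathcal C$ gives
$$\sum_i\|P_*(\xi_i\mid\mathcal C)\|_{P_*}^2\le2H(\mathcal C)\le4k/\kappa .$$
So some $i\le\lceil8k/\kappa\rceil$ has $\|T\xi_i\|_{P_*}^2\ge1/2$. Using this index and the index $1$, we obtain
$$\sup_{f\in\mathcal H}\mathrm{Var}\,\widetilde{\mathbb G}(f)\ge\frac12\max\Big(\frac1\kappa,\ \lceil8k/\kappa\rceil^{-2/\nu_0}\Big)\ge c\,k^{-2/(\nu_0+2)}.$$
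The last inequality follows by comparing $\kappa$ with $k^{2/(\nu_0+2)}$. Since $\widetilde{\mathbb G}$ is centered Gaussian given the design, the result follows. ∎

### 3.5 Proof of Proposition 2

Let $\Xi=(\xi_i(X_j))_{i\le M,\,j\le n}$, a matrix of independent uniform signs. By [20, Theorem 4.6.1], its smallest singular value is at least $\sqrt M-C\sqrt n$ with probability at least $1-2e^{-n}$, where $C$ is absolute.

Take $M=C_4n$, with an integer $C_4$ so large that this bound is at least $\sqrt M/2$. If $\sum_jw_j=1$, then $|w|\ge n^{-1/2}$. Hence
$$\max_{i\le M}\Big|\sum_jw_j\xi_i(X_j)\Big|\ge\frac{|\Xi w|}{\sqrt M}\ge\frac1{2\sqrt n}.$$
Since $P_*(\xi_i)=0$, multiplying by $M^{-1/\nu_0}$ gives the result. ∎

## A Empirical nets

We prove Lemma 1. Write $\|\cdot\|_n=\|\cdot\|_{\mathbb P_n}$.

**Under (VC).** We use a symmetrization argument of the kind found in Pollard [18, Chapter II]. Suppose some $h\in\mathcal F-\mathcal F$ has $\|h\|_n\le\varepsilon$ and $\|h\|_P>8\varepsilon$. Let $\|\cdot\|_n'$ be the norm of an independent second sample. Since $P(h^4)\le4P(h^2)$, Chebyshev's inequality gives $\|h\|_n'>5\varepsilon$ with conditional probability at least $1/2$.

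Cover $\mathcal F-\mathcal F$ by $C\varepsilon^{-2\nu_0}$ balls of radius $\varepsilon/2$ for the pooled empirical measure, with centers bounded by $2$. On the event just described, some center $g$ has $\|g\|_n\le2\varepsilon$ and $\|g\|'_n\ge4\varepsilon$. Putting $s=\|g\|_n^2+(\|g\|_n')^2$, we get
$$s\ge16\varepsilon^2,\qquad(\|g\|_n')^2-\|g\|_n^2\ge s/2 .$$

Exchange the $i$-th points of the two samples at random, independently for each $i$. This preserves their joint law, the covering and $s$. By Hoeffding's inequality, for each center the displayed event has probability at most $e^{-ns/32}\le e^{-n\varepsilon^2/2}$. The failure probability is thus at most $C\varepsilon^{-2\nu_0}e^{-n\varepsilon^2/2}$. This is at most $C/n$ when $C_1$ is large.

**Under (BR).** Cover $\mathcal F$ by $K\le\exp(C\varepsilon^{-2r_0})$ brackets $[l,u]$ of $d_P$-size at most $\varepsilon/4$, with ends taking values in $[-1,1]$. For a function with $|h|\le2$, Bernstein's inequality gives
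$$|\mathbb P_n(h^2)-P(h^2)|\le\tfrac\varepsilon4\max\big(\|h\|_P,\tfrac\varepsilon4\big)$$
outside an event of probability $2e^{-cn\varepsilon^2}$. This bound implies $|\,\|h\|_n-\|h\|_P|\le\varepsilon/4$.

Apply it to all widths $u-l$ and to all differences $l-l'$ of lower ends. For $C_1$ large, the total failure probability is at most $4K^2e^{-cn\varepsilon^2}\le C/n$.

Outside the failure event, every bracket has empirical size at most $\varepsilon/2$, so $|\mathcal F_\varepsilon|\le K$. If $\|f-g\|_n\le\varepsilon$, the lower ends of the brackets of $f$ and $g$ satisfy $\|l-l'\|_n\le2\varepsilon$. Therefore $\|f-g\|_P\le11\varepsilon/4$. ∎

## B Limit of the raked process

We prove (2.1) by the linearization used in [2, 15]. Let $\alpha'_N$ be the empirical process of source $N$. For each $A\in\mathcal A^{(N)}$, the function $\mathbf 1_A(f-E_Nf)$ is centered. Hence
$$\widetilde\alpha_n^{(N)}(f)=\sum_{A\in\mathcal A^{(N)}}\frac{\mathbb P'_N(A)}{\widetilde{\mathbb P}_n^{(N-1)}(A)}\,\widetilde\alpha_n^{(N-1)}\big(\mathbf 1_A(f-E_Nf)\big)+\kappa_N^{-1/2}\alpha'_N(E_Nf).$$

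Let $\mathcal C$ be the common refinement of the partitions. Let $\mathcal G_R$ be the class of functions $f\mathbf 1_D+h$, where $f\in\mathcal F$, the set $D$ and the function $h$ are $\mathcal C$-measurable, and $|h|\le R$. Under (VC) or (BR), each $\mathcal G_R$ is a bounded Donsker class. It is stable under multiplication by the indicator of a cell, and $I-E_N$ maps it into $\mathcal G_{2R+1}$.

By induction on $N$, the ratios above tend to $1$ in probability and $\|\widetilde\alpha_n^{(N)}\|_{\mathcal G_R}=O_P(1)$ for every $R$. In particular, the raked measures are well defined with probability tending to one. It follows that, uniformly on each $\mathcal G_R$,
$$\widetilde\alpha_n^{(N)}(f)=\widetilde\alpha_n^{(N-1)}(f-E_Nf)+\kappa_N^{-1/2}\alpha'_N(E_Nf)+o_P(1).$$
Iterating this relation and applying Donsker's theorem gives (2.1). If all the groups are identical, the same formula holds with $\mathbb G'_1=\dots=\mathbb G'_{N_0}$. ∎
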